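# Relations Reveal What Observations Lose: Identifiability from Typed Walks under Two-Step Injective Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory usually assumes an injective mixing function, so that each observation already determines its factors. We show that typed relations permit a much weaker assumption, *two-step injectivity*: the mixing need only distinguish states that differ in the factors varied by two relation types. We assume noiseless observations, a latent law with the same null sets as a product measure, and symmetric relations that copy some factors and move the others ergodically, with every factor moved by some type. Factors may be dependent, discrete or cyclic, and the mixing need only be measurable.

Our main theorem states that every model in this class that reproduces the observations along typed walks maps onto the true model. If it is also two-step injective, it is isomorphic to the true model. Relation signatures are then identified, and so are individual factors when the signatures form an antichain. With one type per factor, three observed variables can suffice for any number of real factors. For $T$ types, a sample's relational neighborhood of depth $T+1$ determines its factors up to the symmetries of the model.

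For regular analytic decoders from a definable family with $p$ parameters and $K$ factors, we also prove exact recovery, under a sparsity budget, from one walk of $T(T+1)(p+K+1)$ steps. Counterexamples show that the main theorem fails under one-step injectivity, and fails if walks are replaced by pairs.

## 1 Introduction

Nonlinear latent factors cannot be identified from independent observations alone (Locatello et al., 2019). Anonymous (2027) proposes *typed relations* as the missing information. Each type varies an unknown set of factors and preserves the rest, and the *signature* of a factor is the set of types that vary it. Under a sparsity budget, inclusions between signatures then determine which factors can remain mixed.

That result assumes that the decoder $x=f(z)$ is injective. Its motivating examples suggest otherwise: a health record does not determine a patient, and a profile does not determine a person. In such data, relations are valuable partly because they carry information that individual records lack. We therefore ask: *can typed relations identify factors that the observations do not determine?*

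Without injectivity, the usual argument cannot start. It studies the entanglement map $\hat f^{-1}\circ f$, and now there is no such map. Two models of the same data need not even have latent spaces of the same dimension. Our task is to construct a map between them.

The construction follows walks. If $f$ is injective on the states reachable in one step, then a starting state and a sequence of observations determine a unique latent path. If $f$ is injective on the states reachable in two steps, then this path-following is unaffected by exchanging two consecutive steps. In a product space, these local comparisons turn out to control all detours. Informally, we prove the following.

> **Suppose:** observations are noiseless, the relations are symmetric and rich (Definition 2.1), and the true decoder is two-step injective.
>
> **Then:** every model with the same law of typed walks maps onto the true model. Among two-step injective models, the true model is unique up to isomorphism, and mixing can occur only along signature inclusions.

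Our contributions are as follows.

1. In Section 3.2 we prove this statement. It needs no independence, smoothness, genericity, known number of factors or sparsity budget.
2. In Section 3.3 we determine what a relational neighborhood reveals about an individual sample. We also show how small the observations can be, and which hypotheses cannot be dropped.
3. In Section 4 we show that, for regular definable analytic decoders, every sufficiently sparse exact fit to one finite walk recovers the factors, up to mixing along signature inclusions.

**Related Work.** Pairs sharing latent factors are studied by Locatello et al. (2020) and von Kügelgen et al. (2021), and sparse mechanisms by Lachapelle et al. (2022). These results assume injective mixing. Yao et al. (2024) allow partial views, each invertible in the factors on which it depends. Chen et al. (2024) allow non-invertible temporal mixing, but assume that the state is a function of a finite observation window and has conditionally independent components. Matthes et al. (2026) use covering maps to treat local diffeomorphisms, which still requires at least as many observed as latent dimensions. Overcomplete identifiability is classical for linear mixing (Eriksson & Koivunen, 2004), and Joshi et al. (2025) identify sparse concept shifts under a linear representation assumption. Appendix A credits the ideas used in our proofs.

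## 2 Preliminaries

**Notation.** Write $[K]=\{1,\dots,K\}$. Spaces are standard Borel and maps are Borel. Two measures are *equivalent* if they have the same null sets, and $g_*\nu$ is the image of $\nu$ under $g$.

Following Anonymous (2027), a matrix $B\in\{0,1\}^{T\times K}$ defines active sets $R_\tau=\{r:B_{\tau r}=1\}$ and signatures $S_r=\{\tau:B_{\tau r}=1\}$. Its number of ones is $\|B\|_0$. The signatures form an *antichain* if $S_q\subseteq S_r$ implies $q=r$. For $A\subseteq[T]$, put $R_A=\bigcup_{\tau\in A}R_\tau$ and define the *slice*

$$L_A(z)=\{z':z'_r=z_r\text{ for all }r\notin R_A\}.$$

We abbreviate $L_{\{\tau\}}$ and $L_{\{\sigma,\tau\}}$ to $L_\tau$ and $L_{\sigma\tau}$. The factors outside $R_\tau$ are denoted by $z_{-R_\tau}$.

**Definition 2.1 (Relational model).** *A model $\mathsf M=(Z,B,\mu,(P_\tau)_{\tau\in[T]},f)$ consists of the following.*

1. *A latent space $Z=\prod_{r=1}^K Z_r$ with a probability law $\mu$. This law is equivalent to a product probability $\lambda=\bigotimes_r\lambda_r$ in which no $\lambda_r$ is a point mass.*
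2. *A matrix $B\in\{0,1\}^{T\times K}$ with no zero column.*
3. *Markov kernels $P_\tau$ such that $P_\tau(z,L_\tau(z))=1$ and the law $\mu(dz)P_\tau(z,dz')$ of a type-$\tau$ pair is symmetric. Each kernel is* rich: *if $u(z)=u(z')$ almost surely for type-$\tau$ pairs, then $u$ is almost everywhere a function of $z_{-R_\tau}$.*
4. *A decoder $f:Z\to\mathbb R^D$.*

The first condition allows any positive joint density. Richness says that a type preserves nothing beyond its shared factors. It holds, for example, when the active factors are resampled from their conditional law.

For a word $w=(\tau_1,\dots,\tau_m)$, a *$w$-path* is a sequence $z^0,\dots,z^m$ with $z^j\in L_{\tau_j}(z^{j-1})$. A *$w$-walk* is the random path with $z^0\sim\mu$ and transitions $P_{\tau_j}$. The learner sees the types and the observations $x^j=f(z^j)$. A path with word $(1,\dots,T)$ is a *sweep*.

**Definition 2.2 (Observational equivalence).** *Two models with the same $T$ and $D$ are observationally equivalent if, for every word, their walks give the same law of $(x^0,\dots,x^m)$.*

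If both decoders are injective, the observations are Markov, and this is just equality of the laws of typed pairs. Hats denote the second model, whose $\hat K$, $\hat B$ and factor spaces are unrestricted.

**Definition 2.3 (Reduction and isomorphism).** *A reduction of $\hat{\mathsf M}$ to $\mathsf M$ is a map $\psi:\hat Z\to Z$ with $\psi_*\hat\mu=\mu$ such that, for almost every $\hat z$ and every $\tau$,*

$$\hat f(\hat z)=f(\psi(\hat z)),\qquad \psi_*\hat P_\tau(\hat z,\cdot)=P_\tau(\psi(\hat z),\cdot).$$

*It is an isomorphism if it is invertible modulo null sets. A symmetry of $\mathsf M$ is an isomorphism from $\mathsf M$ to itself.*

The inverse of an isomorphism is again a reduction, and plays the role of the entanglement map.

## 3 Identifiability from Typed Walks

### 3.1 From Injective Decoders to Two-Step Injectivity

**Definition 3.1 (Two-step injectivity).** *A model is two-step injective if there is a Borel set $N$ of full measure such that $f$ is injective on $N\cap L_{\sigma\tau}(z)$ for all $z$ and all $\sigma,\tau\in[T]$.*

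For $f(z)=Az$, this asks that the columns indexed by each $R_\sigma\cup R_\tau$ be independent. It is thus a nonlinear analogue of the spark condition of Donoho & Elad (2003).

To describe a sample's relational neighborhood, let $\Gamma_\tau(z,\cdot)$ be the conditional law of $\mu$ given $z_{-R_\tau}$. By richness and the ergodic theorem, this is also the long-run law of repeated type-$\tau$ steps. Define the *view of depth $n$* by

$$v_0(z)=f(z),\qquad v_{n+1}(z)=\Big(f(z),\ \big((v_n)_*P_\tau(z,\cdot),\ (v_n)_*\Gamma_\tau(z,\cdot)\big)_{\tau\in[T]}\Big).$$

This is the population version of message passing. In each round, a sample receives the distribution of messages from its neighbors and from its class under each type. Views of different models take values in the same space.

### 3.2 Every Equivalent Model Maps onto the True One

**Theorem 3.2 (Identifiability without invertibility).** *Let $\mathsf M$ be two-step injective, and let $\hat{\mathsf M}$ be any model with the same $T$ and $D$. The following are equivalent.*

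- *Form 1: $\mathsf M$ and $\hat{\mathsf M}$ are observationally equivalent.*
- *Form 2: there is a reduction $\psi$ of $\hat{\mathsf M}$ to $\mathsf M$.*

*For every reduction and every $r\in[K]$,*

$$\psi_r(\hat z)\ \text{ is almost everywhere a function of }\ (\hat z_s:\hat S_s\subseteq S_r).\tag{1}$$

*If these forms hold and $\hat{\mathsf M}$ is also two-step injective, then $\psi$ can be chosen to be an isomorphism.*

**Remark 3.3 (Proof Sketch).** Walk laws average over hidden states, so we must first separate those states. We show that multiplication by any bounded function of a view can be expressed as a limit of observable operators. Hence both models have the same law of views, and we can choose two states with equal views. Paths from the learned state then lift to paths from the true state. Two-step injectivity implies that the endpoint of a lift depends only on the endpoint of the original path. This defines $\psi$. The full proof is in Appendix B.

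### 3.3 Identifiability of Signatures and Samples

Write $z_{\subseteq S}=(z_r:S_r\subseteq S)$.

**Corollary 3.4 (Signature hierarchy).** *Let $\mathsf M$ and $\hat{\mathsf M}$ be observationally equivalent and two-step injective. They have the same set of signatures. Under any isomorphism, $z_{\subseteq S}$ and $\hat z_{\subseteq S}$ determine each other almost surely, for every $S\subseteq[T]$. In particular:*

1. *If no true signature strictly contains another, each block of equal-signature factors is identified up to an invertible transformation.*
2. *If the true signatures form an antichain, each true factor corresponds to one learned block. If also $\hat K\le K$, then $\hat K=K$ and the isomorphism is factor-wise, up to permutation.*

The proof is in Appendix C. The remaining ambiguity already occurs for injective decoders: when $S_q\subseteq S_r$, the shear $z_r\mapsto z_r+\epsilon z_q$ of Anonymous (2027) preserves all slices.

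Identifying a non-injective model does not by itself identify the state of a given sample. The next result says exactly how much of that state its neighborhood reveals.

**Theorem 3.5 (What a neighborhood reveals).** *Let $\mathsf M$ be two-step injective. A function $u:Z\to\mathbb R$ is almost everywhere a function of $v_{T+1}$ if and only if $u\circ\gamma=u$ almost everywhere for every symmetry $\gamma$. Views of greater depth give no further information.*

The depth does not depend on the number of factors or on their spaces. For scalar factors, the following conditions exclude all symmetries.

**Corollary 3.6 (Recovery of individual samples).** *Let $\mathsf M$ be two-step injective, with antichain signatures, $Z=\mathbb R^K$ and a positive density. Suppose that $f$ is continuous, and is injective and proper on every line parallel to a coordinate axis. Then $z$ is almost surely a function of $v_{T+1}(z)$.*

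Both results are proved in Appendix D. They apply with far fewer observed variables than factors.

**Proposition 3.7 (Observation capacity).** *Let $Z=\mathbb R^K$, let $f_0:\mathbb R^K\to\mathbb R^{D_0}$ be injective and $C^1$, and let*

$$D>\max_{\sigma,\tau}|R_\sigma\cup R_\tau|.$$

*For almost every $A\in\mathbb R^{D\times D_0}$, the decoder $Af_0$ is two-step injective. In particular, there are antichain designs for which $D=3$ suffices with $K=T$, and designs for which $D=2T-2$ suffices with $K=\binom T2$ and $T\ge3$.*

**Proposition 3.8 (Limits).**

1. *Theorem 3.2 is false if $f$ is only assumed injective on the slices $L_\tau$, even with antichain signatures.*
2. *For every sufficiently large $K$, some two-step injective model with $K$ factors and $B=I_K$ has the same typed pair laws as an injective model with one factor.*
3. *For every $\ell$, there are two inequivalent two-step injective models with $B=I_3$ that agree on all walks of at most $\ell$ steps.*

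The propositions are proved in Appendices E and F.

## 4 Learning Representations from One Finite Walk

Proposition 3.8 excludes a universal bound on walk length. A bound does exist for regular parametric decoders. In this section factors are real, and we do not require symmetry, stationarity or richness.

**Assumption 4.1 (Regular definable decoders).** *The true decoder $f:\mathbb R^K\to\mathbb R^D$ and each candidate $\hat f_\theta:\mathbb R^{\hat K}\to\mathbb R^D$, $\theta\in\Theta\subseteq\mathbb R^p$, are real analytic. The maps $f$ and $(\theta,\hat z)\mapsto\hat f_\theta(\hat z)$ are definable in a common o-minimal expansion of the real field. The pair $(f,B)$ is* regular, *meaning that:*

- *$B$ has no zero column;*
- *$f$ is injective on every slice $L_{\sigma\tau}(z)$;*
- *every map $\Phi_\tau(z)=(z_{-R_\tau},f(z))$ is a proper immersion.*

Networks with tanh, sigmoid, softplus or SiLU activations are analytic and definable (Wilkie, 1996). The last two conditions hold, for example, for $f(z)=Az+g(z)$ when $A$ is bounded below by $c>0$ on each coordinate subspace indexed by $R_\sigma\cup R_\tau$ and $g$ has Lipschitz constant less than $c$. For $B=I_K$, this permits $D=2$.

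Given observations $x^0,\dots,x^n$ and their types, a *sparse fit* consists of a regular pair $(\hat f_\theta,\hat B)$ and codes $\hat z^0,\dots,\hat z^n$ satisfying

$$\hat f_\theta(\hat z^j)=x^j,\qquad \hat z^j\in\hat L_{\tau_j}(\hat z^{j-1}),\qquad \|\hat B\|_0\le\|B\|_0.$$

The last constraint is the budget of Anonymous (2027).

**Theorem 4.2 (Exact recovery from one walk).** *Suppose Assumption 4.1 holds. Observe a latent path whose types cycle through $1,\dots,T$ for*

$$n=T(T+1)(p+\hat K+1)$$

*steps. The initial state is arbitrary, and at each step the new active values have a Lebesgue density conditionally on the past. Almost surely, every sparse fit has the following properties.*

1. *$\hat K=K$, and $\hat S_s=S_{\pi(s)}$ for a permutation $\pi$.*
2. *There is an analytic diffeomorphism $h$ with $f=\hat f_\theta\circ h$ and $\hat z^j=h(z^j)$ for all $j$.*
3. *Each $h_s$ depends only on factors $z_q$ with $S_q\subseteq S_{\pi(s)}$.*

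*For antichain signatures, therefore, $\hat z^j_s=d_s(z^j_{\pi(s)})$ with analytic diffeomorphisms $d_s:\mathbb R\to\mathbb R$.*

The proof is in Appendix G. A sparse fit exists whenever the family contains $f$. In the antichain case it recovers every factor of every sample on the walk, up to one reparametrization per factor, even when $D$ is much smaller than $K$.

## 5 Discussion and Limitations

In the models considered here, an observation need not determine all factors. It is enough that it resolve the factors changed by any two types, given the others. Walks supply the remaining information, and the signature hierarchy is the same as for injective decoders.

**Limitations.** Observations are noiseless and sharing is exact. Theorems 3.2 and 3.5 are population statements, and Theorem 4.2 concerns exact fits. We prove neither stability under approximate fitting nor an efficient fitting algorithm. Two-step injectivity cannot be replaced by one-step injectivity, but we do not claim that every identifiable model satisfies it.

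## References

Amir, Gortler, Avni, Ravina and Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Angluin. Local and global properties in networks of processors. *STOC*, 1980.

Anonymous. When do relations reveal factors: Learning identifiable representations from typed relations. Submission to *ICLR*, 2027.

Barański, Gutman and Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 2020.

Chen et al. CaRiNG: Learning temporal causal representation under non-invertible generation process. *ICML*, 2024.

Dell, Grohe and Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

Donoho and Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS*, 2003.

van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Eriksson and Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 2004.

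Fischer. Sofic systems and graphs. *Monatshefte für Mathematik*, 1975.

Grebík and Rocha. Fractional isomorphism of graphons. *Combinatorica*, 2022.

Joshi, Dittadi, Lachapelle and Sridhar. Identifiable steering via sparse autoencoding of multi-concept shifts. Preprint, 2025.

Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

Lachapelle et al. Disentanglement via mechanism sparsity regularization. *CLeaR*, 2022.

Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

Locatello et al. Weakly-supervised disentanglement without compromises. *ICML*, 2020.

Matthes, Han and Shen. Mechanistic independence: A principle for identifiable disentangled representations. *ICLR*, 2026.

Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 2002.

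Tits. A local approach to buildings. In *The Geometric Vein*. Springer, 1981.

Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *JAMS*, 1996.

Yao et al. Multi-view causal representation learning with partial observability. *ICLR*, 2024.

## A Comparison with Related Proof Ideas

The role of two-type slices comes from Tits (1981), who studies coverings that are bijective on rank-two residues. Lemma B.2 is an almost-everywhere version of that principle for products with overlapping active sets. Views go back to universal covers of networks (Angluin, 1980). Their measure-valued form follows the iterated degree measures of Grebík & Rocha (2022).

Path statistics are generally weaker than views (Dell et al., 2018). For finite systems in which an observed symbol determines the next state, uniqueness of minimal presentations is classical (Fischer, 1975). Lemma B.1 treats general probability spaces, and requires this determinism only of the true model.

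Deriving (1) from an existing map uses the familiar intersection argument for shared factors (Yao et al., 2024). The dimension count in Appendix G adapts Sontag (2002) and Amir et al. (2023) to hidden inputs. Proposition 3.7 uses a standard probabilistic embedding argument (Barański et al., 2020).

## B Proof of Theorem 3.2

We use two standard facts (Kechris, 1995, 15.2 and 21.10). An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. Any Borel image of a Borel set is measurable for the completion of every Borel probability.

We also use the following *redrawing principle*. Suppose a function on a finite product of probability spaces is almost surely unchanged when any one coordinate in a set $J$ is independently redrawn. Then it is almost everywhere a function of the coordinates outside $J$. To see this, redraw the coordinates in $J$ successively, and then fix their new values using Fubini's theorem.

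Let $\lambda_A^z$ be the law obtained from $z$ by redrawing the coordinates in $R_A$ from $\lambda$. Write $\mu=\rho\lambda$ with $0<\rho<\infty$. We take $\Gamma_\tau(z,\cdot)$ proportional to $\rho\lambda_\tau^z$ when that measure is finite, and equal to $\lambda_\tau^z$ otherwise. Thus $\Gamma_\tau(z,\cdot)$ is equivalent to $\lambda_\tau^z$ for every $z$.

For a two-step injective model, set

$$Z^\circ=\{z\in N:\lambda_A^z(N)=1\text{ for all }A\subseteq[T]\}.$$

This Borel set has full measure. The identity $\int\lambda_A^{z'}\,\lambda_\tau^z(dz')=\lambda_{A\cup\{\tau\}}^z$ gives

$$\Gamma_\tau(z,Z^\circ)=1\qquad\text{for every }z\in Z^\circ.\tag{2}$$

**Lemma B.1 (Walks determine views).** *If $\mathsf M$ is two-step injective and $\hat{\mathsf M}$ is observationally equivalent to it, then $(v_n)_*\mu=(\hat v_n)_*\hat\mu$ for all $n$.*

*Proof.* Work on $\Omega=Z\sqcup\hat Z$ with measure $\mu+\hat\mu$. Define $f$, $P_\tau$, $\Gamma_\tau$ and $v_n$ componentwise, and put $e=1_Z$ and $\hat e=1_{\hat Z}$. A bounded function also denotes its multiplication operator on $L^2(\Omega)$.

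**Step 1: the observable operators.** Each $P_\tau$ is a self-adjoint contraction, by symmetry. Let $\mathcal A$ be the von Neumann algebra generated by these operators and the bounded functions of $f$. Its elements preserve $L^2(Z)$ and $L^2(\hat Z)$. We have

$$\langle e,Me\rangle=\langle\hat e,M\hat e\rangle\qquad(M\in\mathcal A).\tag{3}$$

Indeed, for a product of generators both sides are the expectation of the same function of an observed walk. The general case follows by linearity and strong limits. Applying (3) to $M^*M$ gives $\|Me\|=\|M\hat e\|$.

Let $\mathcal K$ be the closure of $\mathcal Ae+\mathcal A\hat e$. Let $\mathcal B$ consist of the bounded operators that preserve $\mathcal K$ and whose restrictions lie in the strong closure of $\mathcal A|_{\mathcal K}$. Then $\mathcal B$ is a strongly closed algebra containing $\mathcal A$, and (3) holds on $\mathcal B$.

Let $\mathcal D$ be the set of bounded Borel functions whose multiplication operators belong to $\mathcal B$. This is an algebra, closed under bounded pointwise limits, containing every bounded function of $f$.

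**Step 2: conditioning within slices.** Fix $\tau$. Let $\mathcal I$ be the $\sigma$-algebra generated by the component of $\Omega$ and its factors shared under $\tau$. Conditional expectation onto $\mathcal I$ is $E=\Gamma_\tau$. Since

$$\langle u,(I-P_\tau)u\rangle=\tfrac12\iint|u(z)-u(z')|^2\,P_\tau(z,dz')\,(\mu+\hat\mu)(dz),$$

richness shows that $E$ projects onto $\ker(I-P_\tau)$. Hence $E\in\mathcal A$.

Choose increasingly fine finite partitions $\mathcal C_k$ generating $\sigma(f)$. Let $E_k$ and $E_\infty$ be conditional expectation onto $\mathcal I\vee\sigma(\mathcal C_k)$ and $\mathcal I\vee\sigma(f)$. With $a_C=E(1_C)$,

$$E_ku=\sum_{C\in\mathcal C_k}1_C\,\frac{E(1_Cu)}{a_C},$$

where $a_C>0$ almost everywhere on $C$.

Suppose $Q\in\mathcal B$ commutes with bounded $\mathcal I$-measurable functions, and $\varphi=Q1$ is bounded. Then, as operators,

$$E1_CE=a_CE,\qquad E1_CQE=E(1_C\varphi)\,E.$$

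Let $\eta_\epsilon(t)=t^{-2}$ for $t>\epsilon$ and $\eta_\epsilon(t)=0$ otherwise. Borel functional calculus gives $\eta_\epsilon(E1_CE)=\eta_\epsilon(a_C)E\in\mathcal A$. Consequently

$$\sum_{C\in\mathcal C_k}1_C\,\eta_\epsilon(E1_CE)\,(E1_CQE)\,1_C=1_{\Omega_{k,\epsilon}}\,(E_k\varphi)\,E_k\tag{4}$$

belongs to $\mathcal B$, where $\Omega_{k,\epsilon}=\bigcup_C(C\cap\{a_C>\epsilon\})$. Let $\epsilon\to0$ and then $k\to\infty$. Martingale convergence yields

$$(E_\infty\varphi)\,E_\infty\in\mathcal B.\tag{5}$$

For $Q=I$, the left side of (4) belongs to $\mathcal A$. Hence $E_\infty\in\mathcal A$.

**Step 3: transferring injectivity.** In the true model, $(z_{-R_\tau},f(z))$ determines $z$ on $N$. Thus $E_\infty=I$ on $L^2(Z)$. For $M\in\mathcal A$, Step 1 gives

$$\|(I-E_\infty)M\hat e\|=\|(I-E_\infty)Me\|=0.$$

So $E_\infty=I$ on all of $\mathcal K$.

Now take $g\in\mathcal D$ and $\Pi\in\{P_\tau,\Gamma_\tau\}$, and let $Qu=\Pi(gu)$. Since $1=e+\hat e\in\mathcal K$, the function $\varphi=Q1=\Pi g$ lies in $\mathcal K$. The operator in (5) therefore agrees on $\mathcal K$ with multiplication by $\varphi$. We conclude that $\Pi g\in\mathcal D$.

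**Step 4: induction on depth.** The $\sigma$-algebra of $v_{n+1}$ is generated by $f$ and the functions $P_\tau(u\circ v_n)$ and $\Gamma_\tau(u\circ v_n)$, for bounded real $u$. By induction and the monotone class theorem, every bounded function of $v_n$ lies in $\mathcal D$. Equation (3) proves the lemma. ∎

For the next lemma, let $Y=\prod_sY_s$ carry a product probability, active sets $Q_1,\dots,Q_T$ covering its coordinates, and a map $g:Y\to\mathbb R^D$. A *random path* in $Y$ independently redraws the active coordinates at each step. Let $Z$ be a second product, with its own active sets, a map $f$, and a Borel set $N$ such that $f$ is injective on every $N\cap L_{\sigma\tau}(z)$.

A *lift from $z$* of a $w$-path $(y^j)$ is a $w$-path $(z^j)$ with $z^0=z$ and

$$z^j\in N,\qquad f(z^j)=g(y^j)\qquad(j\ge1).$$

Lifts are unique. The Borel set of paths paired with their lifts therefore projects injectively onto the data $(z,(y^j))$, so lifting is a Borel operation on a Borel domain. Call $(y,z)$ *$m$-liftable* if, for every word of length at most $m$, almost every path from $y$ lifts from $z$.

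**Lemma B.2 (Path independence).** *If $(y,z)$ is $(T+1)$-liftable, there is a map $\psi:Y\to Z$ with the following property. For each of the words $(1,\dots,T)$ and $(1,\dots,T,\tau)$, almost surely, $\psi$ sends the endpoint of the random path from $y$ to the endpoint of its lift.*

*Proof.* **Step 1: a fixed word.** We prove by induction on $m$ that, for every $m$-liftable pair and word $w$ of length $m$, we have $z^m=\psi_w(y^m)$ almost surely for some map $\psi_w$.

For $m\le2$, this follows from injectivity on $N\cap L_{\sigma\tau}(z)$.

Let $m\ge3$, and write $w=(\sigma,\tau,\tau_3,\dots,\tau_m)$. Let $w^*$ be $w$ with its first two letters exchanged. Put $u=y^2_{Q_\sigma\cup Q_\tau}$, and let $u^j$ be the values drawn at step $j\ge3$. All coordinates of $(u,u^3,\dots,u^m)$ are independent, with the same laws under both words.

Under either word, $z^2$ is the unique point of $N\cap L_{\sigma\tau}(z)$ with observation $g(y^2)$. The rest of the lift is then determined. Hence

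$$z^m=F(u,u^3,\dots,u^m)$$

with the same function $F$ for $w$ and $w^*$.

Call an argument of $F$ *overwritten* if its coordinate is redrawn at a later step. Consider an overwritten argument that, under $w$, is drawn after the first step. Redrawing it gives a second random $w$-path with the same $y^1$ and $y^m$. By Fubini's theorem, $(y^1,z^1)$ is almost surely $(m-1)$-liftable. Conditionally on $y^1$, the induction hypothesis shows that both lifts have the same endpoint. Thus $F$ is almost surely unchanged.

The only remaining overwritten arguments are coordinates $u_s$ with $s\in Q_\sigma\setminus Q_\tau$. Under $w^*$ these are drawn at the second step, so the same argument applies. By the redrawing principle, $F$ depends only on arguments that are not overwritten. These are coordinates of $y^m$, which completes the induction.

**Step 2: comparing words.** Suppose two words of length at most $T+1$ differ by exchanging adjacent letters, or by merging two equal adjacent letters. Couple their random paths so that they agree before the altered segment and from its endpoint onward.

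The lifts agree before the segment. At its end they lie in the same two-type slice and have the same observation, so they agree again. They then agree at all later steps. Therefore the two maps $\psi_w$ coincide almost everywhere.

These operations reduce $(1,\dots,T,\tau)$ to $(1,\dots,T)$. Take $\psi=\psi_{(1,\dots,T)}$. ∎

A *$\Gamma$-sweep* is a random sweep with transitions $\Gamma_1,\dots,\Gamma_T$. From any starting state, the law of its endpoint is equivalent to $\mu$.

**Lemma B.3 (Equal views give a reduction).** *Let $\mathsf M$ be two-step injective, $z\in Z^\circ$, and $v_{T+1}(z)=\hat v_{T+1}(\hat z)$. A $\hat\Gamma$-sweep from $\hat z$ lifts to a $\Gamma$-sweep from $z$, and $z^T=\psi(\hat z^T)$ almost surely for a reduction $\psi$. If $\hat{\mathsf M}$ is two-step injective and $\hat z\in\hat Z^\circ$, then $\psi$ is an isomorphism.*

*Proof.* Take lifts in $Z^\circ$.

**Step 1: lifting one step.** Suppose $a\in Z^\circ$ and $v_{n+1}(a)=\hat v_{n+1}(b)$. The map $v_n$ is injective on $Z^\circ\cap L_\tau(a)$, since it records $f$. By (2) and equality of the views, the image of this set contains $\hat v_n(b')$ almost surely when $b'\sim\hat\Gamma_\tau(b,\cdot)$. Let $a'$ be its preimage. Then $a'$ is the lift of $b'$, has law $\Gamma_\tau(a,\cdot)$, and satisfies $v_n(a')=\hat v_n(b')$.

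Iterate this construction. Since $\hat\Gamma$-paths and independently redrawn paths have the same null sets, $(\hat z,z)$ is $(T+1)$-liftable. Let $\psi$ be given by Lemma B.2. Conditioning on the first $T$ steps of the word $(1,\dots,T,\tau)$ gives, for almost every $y\in\hat Z$,

$$v_1(\psi(y))=\hat v_1(y),\qquad \psi_*\hat\Gamma_\tau(y,\cdot)=\Gamma_\tau(\psi(y),\cdot).\tag{6}$$

In particular, $\hat f=f\circ\psi$ almost everywhere.

**Step 2: the latent law.** By (6), $\psi_*\hat\mu$ is invariant under $\Gamma_1\cdots\Gamma_T$, as is $\mu$. If they differed, the positive and negative parts of their difference would be nonzero, mutually singular invariant measures. This is impossible, because every nonzero invariant measure of that kernel is equivalent to $\mu$. Hence $\psi_*\hat\mu=\mu$.

**Step 3: the relation kernels.** By (6), $\psi(y)_{-R_\tau}$ is almost everywhere a function of $y_{-\hat R_\tau}$. Both ends of a learned type-$\tau$ pair have law $\hat\mu$, so this function is almost surely unchanged along such a pair. Since both models' kernels preserve their latent laws, for almost every $y$ the measures

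$$\psi_*\hat P_\tau(y,\cdot)\qquad\text{and}\qquad P_\tau(\psi(y),\cdot)$$

are concentrated on $Z^\circ\cap L_\tau(\psi(y))$. Their images under $f$ agree, by the first identity in (6). As $f$ is injective on this set, the measures agree. Thus $\psi$ is a reduction.

**Step 4: invertibility.** Under the additional assumptions, exchange the models to obtain a reduction $h:Z\to\hat Z$. The learned sweep stays in $\hat Z^\circ$, so it is the lift of its own lift. Therefore $\hat z^T=h(z^T)$ and $z^T=\psi(\hat z^T)$ almost surely. The maps are inverse modulo null sets. ∎

*Proof of Theorem 3.2.* Assume Form 1. By Lemma B.1, almost every $\hat z$ satisfies $\hat v_{T+1}(\hat z)\in v_{T+1}(Z^\circ)$. Choose such a point, in $\hat Z^\circ$ if the learned model is two-step injective. Lemma B.3 gives Form 2 and the assertion about isomorphisms.

Conversely, a reduction sends a learned walk to a true walk with the same observations. This gives Form 1.

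Finally, let $\tau\notin S_r$. A reduction sends type-$\tau$ pairs to type-$\tau$ pairs, so $\psi_r$ is constant along learned pairs of this type. By richness, it is a function of $\hat z_{-\hat R_\tau}$. If $\hat S_s\not\subseteq S_r$, then $s\in\hat R_\tau$ for some such $\tau$, so redrawing $\hat z_s$ leaves $\psi_r$ unchanged. The redrawing principle proves (1). ∎

## C Proof of Corollary 3.4

Apply (1) to an isomorphism and its inverse. This shows that $z_{\subseteq S}$ and $\hat z_{\subseteq S}$ determine each other.

A signature $S$ occurs exactly when $z_{\subseteq S}$ is not almost surely a function of $(z_{\subseteq S'})_{S'\subsetneq S}$. Indeed, $\mu$ is equivalent to a product with nondegenerate factors, so no factor is a function of the others. This criterion is the same in both models, so their sets of signatures agree.

If there are no strict inclusions, $z_{\subseteq S_r}$ is precisely the block with signature $S_r$. For an antichain there are $K$ such blocks, each consisting of one true factor. If $\hat K\le K$, each of the $K$ learned blocks must also be a singleton. ∎

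## D Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Composition with a symmetry commutes with $P_\tau$, and hence with the projection $\Gamma_\tau$ onto its fixed space. By induction, every view is invariant under every symmetry. It remains to show that every invariant function is a function of $v_{T+1}$.

The sets invariant modulo null sets under all symmetries form a $\sigma$-algebra. By separability of $L^2(\mu)$, it is generated modulo null sets by an invariant map $J:Z\to\{0,1\}^{\mathbb N}$. The decoder is almost surely a function of $J$.

**Step 1: invariants can be followed along a path.** Let $(z,z')$ be a stationary $\Gamma_\tau$-pair. Since $\Gamma_\tau$ preserves invariant functions, $J(z')$ is independent of $z$ given $J(z)$. It remains so after also conditioning on $f(z')$, which is a function of $J(z')$. But $(z,f(z'))$ determines $z'$ almost surely. Hence $J(z')$ is a function of $(J(z),f(z'))$.

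The pair is symmetric, so the same holds backward. Along a stationary $\Gamma$-sweep, there is therefore a map $F$ with

$$J(z^0)=F\big(J(z^T),x^0,\dots,x^{T-1}\big)\quad\text{almost surely}.\tag{7}$$

**Step 2: equal views give equal invariants.** Draw a value of $v_{T+1}$, and draw $z,\tilde z$ independently from $\mu$ conditioned on that value. Run a $\Gamma$-sweep from $\tilde z$ and lift it from $z$. By Lemma B.3, both sweeps are stationary and have the same observations.

Conditionally on $(z,\tilde z)$, their endpoints are related by a symmetry, and the law of $\tilde z^T$ is equivalent to $\mu$. Thus $J(z^T)=J(\tilde z^T)$ almost surely. Equation (7) gives $J(z)=J(\tilde z)$. The conditional law of $J$ given $v_{T+1}$ is therefore a point mass. ∎

*Proof of Corollary 3.6.* Let $\gamma$ be a symmetry. By (1), $\gamma(z)=(\gamma_r(z_r))_r$ almost everywhere, and each $\gamma_r$ preserves the marginal $\mu_r$.

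Fix $r$ and a typical $z_{-r}$. The curves

$$\alpha(t)=f(t,z_{-r}),\qquad\beta(t)=f\big(t,(\gamma_q(z_q))_{q\ne r}\big)$$

satisfy $\alpha=\beta\circ\gamma_r$ on a set $U$ of full measure. Both $U$ and $\gamma_r(U)$ are dense. Each curve is a homeomorphism onto a closed set, so their images coincide. Thus $\gamma_r$ agrees almost everywhere with the homeomorphism $\beta^{-1}\circ\alpha$, and we replace it by this version.

A homeomorphism of $\mathbb R$ preserving $\mu_r$ fixes its unique median $m_r$. By continuity, $f\circ\gamma=f$ everywhere. Hence $f(t,m_{-r})=f(\gamma_r(t),m_{-r})$ for every $t$, and injectivity on this line gives $\gamma_r(t)=t$. Every symmetry is trivial, so Theorem 3.5 applies to each coordinate of $z$. ∎

## E Proof of Proposition 3.7

Fix $z,\sigma,\tau$. On $(L_{\sigma\tau}(z)\setminus\{z\})\times\mathbb R^{D\times D_0}$, the map

$$(z',A)\longmapsto A\big(f_0(z')-f_0(z)\big)$$

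is a $C^1$ submersion. Its zero set is a manifold of dimension $|R_\sigma\cup R_\tau|+DD_0-D<DD_0$, so its projection to matrix space is null.

The set of pairs $(z,A)$ admitting such a collision is $\sigma$-compact. By Fubini's theorem, for almost every $A$, almost every $z$ has no collision in any of its two-type slices. Take these points as $N$.

Singleton signatures give $|R_\sigma\cup R_\tau|\le2$. Taking all two-element subsets of $[T]$ as signatures gives $|R_\sigma\cup R_\tau|\le2T-3$. Both designs are antichains. ∎

## F Proof of Proposition 3.8

We identify finite observation sets with subsets of $\mathbb R$. Unless stated otherwise, latent laws and resampling are uniform.

**Part 1.** Take two binary factors, $B=I_2$, and $f(z)=z_1+z_2\bmod2$. This decoder is injective on each $L_\tau$, and every walk produces independent fair bits. So does a directly observed single bit resampled by both types. A model with two states has no reduction to a model with four.

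**Part 2.** Take $Z=\{0,1\}^K$ and $B=I_K$. The graph joining distinct points at Hamming distance at most two has degree $\Delta=K(K+1)/2$. Any proper coloring of it is a two-step injective decoder.

For each direction $r$ and each pair of distinct colors in $[\Delta+1]$, choose a cube edge in direction $r$. Require endpoints of different chosen edges to be at distance at least three. There are $O(K^5)$ edges to choose, and each excludes $O(K^3)$ starting vertices, so this is possible for large $K$. Give each edge its two prescribed colors. Extend greedily to a proper coloring $f:Z\to[\Delta+1]$.

Under every type, every ordered pair of colors now has positive probability. Equal colors occur because a step may leave the state unchanged. Define a second model whose single factor is the color, varied by all types, with the observed transition matrices as kernels. These kernels are symmetric with respect to $f_*\mu$, and rich because they are positive. The two models have the same typed pair laws.

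**Part 3.** Put $m=\ell+2$. Let $H$ be the group of even-weight binary vectors indexed by $\mathbb Z_m$, and let each of three factors take values in $\mathbb Z_m\times H$. Writing $z_3=(i,t)$, define

$$f(z)=(z_1-z_3,\ z_2-z_3,\ i,\ t_i),\qquad \hat f(z)=(z_1-z_3,\ z_2-z_3,\ i,\ t_i+1_{\{i=0\}}),$$

with bits added modulo two. Any one factor and the two differences determine the state, so both decoders are two-step injective for $B=I_3$.

Add $(0,e)$ to all three factors at all times, where $e\in H$ is independent and uniform. This preserves the law of the walk, and changes the observations only by adding $e_{i^j}$ to the last bit of $x^j$. Any fewer than $m$ coordinates of $e$ are independent fair bits. They absorb the term $1_{\{i=0\}}$, so the models agree on walks with at most $m-1$ observations.

With positive probability, a type-3 walk with $m$ observations visits each $i$ once. Its observed differences reveal $t^j-t^0$. Subtract $(t^j-t^0)_{i^j}$ from the last bit of $x^j$ and sum over $j$. The result is $0$ in the first model and $1$ in the second. The models are therefore inequivalent. ∎

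## G Proof of Theorem 4.2

We use the following facts about definable sets (van den Dries, 1998, Chapters 3 and 4). Projections do not increase dimension. If the fibers of a definable map $X\to Y$ have dimension at most $d$, then $\dim X\le\dim Y+d$. A definable subset of $\mathbb R^k$ has empty interior exactly when its dimension is less than $k$, and it is then Lebesgue null.

Condition on $z^0$ and fix one of the finitely many matrices $\hat B$. Restrict $\Theta$ to parameters for which $(\hat f_\theta,\hat B)$ is regular. This set is definable, since injectivity, immersion and properness are first-order conditions.

We now lift true paths into the candidate's latent space. Call $(\theta,z,\hat z)$ *matched* if $f(z)=\hat f_\theta(\hat z)$. Call a matched triple *good* if every path of at most $T+1$ steps from $z$ lifts from $\hat z$, and *bad* otherwise. These conditions are definable.

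**Step 1: good triples extend to global maps.** Any finitely many paths lie in a finite Cartesian box. Apply Lemma B.2 to such boxes, with uniform measures and $N=\mathbb R^{\hat K}$. For a good triple, it shows that two sweeps from $z$ with the same endpoint have lifts with the same endpoint. This defines $h:\mathbb R^K\to\mathbb R^{\hat K}$. The constant sweep and the words $(1,\dots,T,\tau)$ give

$$h(z)=\hat z,\qquad f=\hat f_\theta\circ h,\qquad h(L_\tau(a))\subseteq\hat L_\tau(h(a))\quad\text{for all }a,\tau.\tag{8}$$

Consequently every triple $(\theta,a,h(a))$ is good.

Suppose a path and its lift start at a matched triple and end at a good one. Apply the endpoint's map $h$ to the reversed path. By uniqueness, this gives the reversed lift, so the starting triple is good. Thus a bad triple stays bad for as long as the path lifts.

**Step 2: each block tests a bad triple.** A *block* consists of $T+1$ consecutive sweeps. Block paths from a fixed state are parametrized by $\mathbb R^k$, where $k=(T+1)\|B\|_0$. We claim that, from a bad triple, the liftable blocks have empty interior.

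Suppose instead that they contain a nonempty open set $U$. Assume inductively that the first $j$ steps of every block lift, and that $\hat z^j$ is analytic in the block. For the next type $\tau$, consider the analytic map

$$\text{block}\longmapsto\big(\hat z^j_{-\hat R_\tau},\ f(z^{j+1})\big).$$

It sends $U$ into the image of $\hat\Phi_\tau$. This image is a closed analytic submanifold, because $\hat\Phi_\tau$ is a proper injective analytic immersion. By the identity theorem, the map sends all of $\mathbb R^k$ into that submanifold. Composing with $\hat\Phi_\tau^{-1}$ gives an analytic lift of the next step.

Thus every block lifts. Every word of length at most $T+1$ is a subsequence of the block word, and a step that stays in place lifts to one that stays in place. The triple is therefore good, a contradiction.

**Step 3: counting dimensions.** Let $X_i$ consist of $(\theta,\hat z^0)$ together with $i$ consecutive blocks from $z^0$, such that $(\theta,z^0,\hat z^0)$ is bad and the blocks lift. This set is definable, and $\dim X_0\le p+\hat K$. By Steps 1 and 2, the fibers of $X_{i+1}\to X_i$ have dimension at most $k-1$. For $m=p+\hat K+1$,

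$$\dim X_m\le p+\hat K+m(k-1)<mk.$$

Its projection to the path space $\mathbb R^{mk}$ is null. The latent path has a density on this space, so almost surely every fit starts at a good triple. Each fit therefore has a map $h$ satisfying (8), and uniqueness of lifts gives $\hat z^j=h(z^j)$.

**Step 4: sparsity makes the map invertible.** The map $h$ is analytic. Indeed, reach $a\in\mathbb R^K$ by the sweep that copies its active coordinates at each step, and lift using the analytic maps $\hat\Phi_\tau^{-1}$.

On each slice $L_\tau$, the map $f=\hat f_\theta\circ h$ is a proper injective immersion. Hence so is $h$. It follows that $|R_\tau|\le|\hat R_\tau|$ for every $\tau$. The budget $\|\hat B\|_0\le\|B\|_0$ forces equality throughout. The image of each true slice is then open and closed in the corresponding learned slice, so it is that entire slice.

Every learned path from $\hat z^0$ therefore lifts to a true path from $z^0$. Exchanging the models gives an analytic map $\psi$ with the properties in (8). The composition $\psi\circ h$ fixes $z^0$ and preserves paths and observations. Uniqueness of lifts makes it the identity, and the same holds for $h\circ\psi$. Thus $h$ is an analytic diffeomorphism and $\hat K=K$.

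**Step 5: recovering the signatures.** If $\tau\in S_q\setminus\hat S_s$, then changing only $z_q$ leaves $h_s$ unchanged, by (8). Thus $h_s$ depends only on factors with $S_q\subseteq\hat S_s$. Since the Jacobian of $h$ is nonsingular,

$$\#\{s:\hat S_s\subseteq S\}\le\#\{q:S_q\subseteq S\}\qquad\text{for every }S\subseteq[T].$$

The inverse map gives the opposite inequality. By induction on $|S|$, every signature has the same multiplicity in both models. This provides $\pi$ and proves the three assertions.

For an antichain, each $h_s$ depends on $z_{\pi(s)}$ alone. As $h$ is an analytic diffeomorphism, so is each of these scalar maps. ∎
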